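# Dimension-Free Regularity of Optimal Transport in Mixed Smooth Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal transport maps are a basic tool in generative modelling and statistics. Their classical regularity theory is isotropic and its constants depend on the dimension, so it brings back the curse of dimensionality even when the density itself is easy to approximate. In this paper, we prove that the optimal map from a positive density on the torus to the uniform distribution inherits the mixed smoothness of the density. In fixed dimension, this holds without loss in every mixed smooth Sobolev space of order above $1/2$. In weighted mixed Wiener spaces of order at least three, it holds with an arbitrarily small loss and with constants independent of the dimension. No log-concavity or smallness is assumed. The proof rests on dimension-free second and third derivative estimates for the Monge–Ampère equation, and on a dimension-free radius of analyticity for its solution operator. As applications, we construct generators whose size and statistical error do not depend on the dimension, and we prove a dimension-free approximation rate for the optimal maps of Barron densities.

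## 1 Introduction

A generative model represents a distribution as the image of a simple one under a map. The optimal transport map is the canonical choice, and the size of the model is governed by its regularity.

The standard source of regularity is the theory of Caffarelli (1992). It underlies the analysis of generative adversarial networks (GANs) by Chen et al. (2020) and the smoothness assumptions used in transport map estimation (Hütter and Rigollet, 2021; Manole et al., 2024). It yields isotropic Hölder smoothness, for which the approximation exponent in dimension $D$ is of order $1/D$. Dimension-free exponents can be recovered when the smoothness exceeds $D$, with constants that may be exponential in $D$ (Vacher et al., 2021).

The work of Ding et al. (2020) shows what this costs. They estimate a density in the mixed smooth Sobolev space $\mathcal H^\alpha_{mix}$ at the Wasserstein rate $n^{-(\alpha+1/D)/(2\alpha+1)}$, up to logarithms, using about $n^{1/(2\alpha+1)}$ coefficients. Their generator is then obtained from Caffarelli's theorem, and their guarantee asks for more than $n^{D/(2\alpha+1)}$ parameters. Other authors avoid the curse by assuming that the transport potential itself lies in a small class (Divol et al., 2025; Ponnoprat and Imaizumi, 2025). Both approaches lead to the same question: does structure in the density pass to the optimal map?

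The dimension-free estimates known to us compare with a log-concave measure. They include the contraction theorem (Caffarelli, 2000), its extension to compactly supported perturbations (Colombo et al., 2017), Sobolev bounds on Wiener space (Bogachev and Kolesnikov, 2013), and third derivative bounds (Klartag and Kolesnikov, 2017). They control a fixed number of derivatives, whereas mixed smoothness involves derivatives of total order proportional to $D$. Zech and Marzouk (2022) obtain dimension-free approximation for analytic densities, but for the triangular map, which has an explicit formula and is in general not optimal.

In this work, we answer the question for mixed smoothness. Table 1 compares the results.

**Table 1.** Regularity and approximation of transport maps.

| Reference | Densities | Conclusion | Role of $D$ |
|---|---|---|---|
| **Theorem 1** | $\mathcal H^\alpha_{mix}$, $\alpha>1/2$ | Hessian in $\mathcal H^\alpha_{mix}$ | constants |
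| **Theorem 2** | summable second derivatives | bi-Lipschitz map | none |
| **Theorem 4** | weighted $\mathcal A^s_{mix}$, $s\ge3$ | Hessian in $\mathcal A^{s'}_{mix}$ for all $s'<s$ | none |
| **Theorem 6** | Barron class | polynomial approximation rate | none |
| Caffarelli (1992) | Hölder | Hölder Hessian | constants and approximation exponent |
| Caffarelli (2000) | uniformly log-concave target | Lipschitz map | none |
| Zech and Marzouk (2022) | weighted analytic | sparse triangular map | none |

Our contributions are the following.

- We prove that the Monge–Ampère equation preserves mixed smoothness. For weighted spaces the bound is independent of the dimension.
- We prove dimension-free a priori estimates for the optimal map between two densities on the torus, without convexity or smallness.
- We reduce the generator size to $n^{1/(2\alpha+1)+\varepsilon}$. For weighted spaces, neither this size nor the estimation error depends on $D$.
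- For Barron densities, where no coordinate is preferred, we approximate the optimal map by shallow networks at a dimension-free polynomial rate.

Section 2 fixes notation. Section 3 treats fixed dimension, and Section 4 contains the dimension-free theory. Section 5 gives the applications and Section 6 concludes. All proofs are in the Appendix.

## 2 Preliminaries

**Notation.** Functions on $\mathbb T^D=\mathbb R^D/\mathbb Z^D$ are periodic functions on $\mathbb R^D$, and $\mu$ is the uniform distribution. We write $e_k(x)=e^{2\pi i k\cdot x}$ and $v=\sum_k\hat v(k)e_k$. The symbol $|\cdot|$ is the Euclidean norm of a vector, matrix or tensor, so for matrices it is the Hilbert–Schmidt norm. Also $|k|_1=\sum_i|k_i|$ and $A:B=\sum_{i,j}A_{ij}B_{ij}$. Throughout, $L\ge1$.

**Hölder spaces.** For $0<\gamma<1$, let $[v]_\gamma=\sup_{x\ne y}|v(x)-v(y)|/|x-y|^\gamma$ and $\|v\|_{C^\gamma}=\|v\|_\infty+[v]_\gamma$. This norm is submultiplicative, also for matrix-valued functions, and
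$$\|e_k\|_{C^\gamma}\le 8(1+|k|_1)^\gamma. \tag{1}$$

**Mixed smooth spaces.** Fix a sequence of weights $b_i\ge1$, and put $w(k)=\prod_{i=1}^D(1+b_i|k_i|)$.

**Definition 1.** The mixed smooth Sobolev norm and the mixed Wiener norm are
$$\|v\|_{\mathcal H^\alpha_{mix}}^2=\sum_k w(k)^{2\alpha}|\hat v(k)|^2,\qquad \|v\|_{\mathcal A^s_{mix}}=\sum_k w(k)^s|\hat v(k)|.$$

The choice $b\equiv1$ gives the Sobolev space of Ding et al. (2020). For fixed $D$, all choices of $b$ give equivalent norms. Growing weights express that later coordinates matter less, as in Sloan and Woźniakowski (1998). Since $w(k+l)\le w(k)w(l)$, the $\mathcal A^s_{mix}$ norm is submultiplicative. Moreover $w(k)\ge1+|k|_1$.

**Optimal transport.** We use the following result of Cordero-Erausquin (1999), which builds on Caffarelli (1992). See Manole et al. (2024, Section 2.2) for the uniform statement.

**Fact 1.** Let $p,q\ge1/L$ be densities on $\mathbb T^D$ with $C^\gamma$ norms at most $L$. There is a unique periodic $\varphi$ of mean zero such that $u=|x|^2/2+\varphi$ is convex and $\nabla u$ pushes $p$ to $q$. The map $\nabla u$ is optimal for the squared distance on $\mathbb T^D$, and
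$$q(\nabla u)\det\nabla^2u=p .$$
For some $C=C(D,\gamma,L)$, we have $\|\nabla^2u\|_{C^\gamma}\le C$ and $\nabla^2u\succeq I/C$. If $p$ and $q$ are smooth, so is $u$.

By compactness and uniqueness, uniform convergence of $(p,q)$ within this class implies $C^2$ convergence of $\varphi$.

When $q=1$, we write $\varphi_p$ and $u_p$. The *optimal generator* $G_p=(\nabla u_p)^{-1}$ pushes $\mu$ to $p$. The Fourier coefficients of $\nabla^2\varphi$ and $\Delta\varphi$ have equal magnitudes, so these two functions have the same norms in Definition 1.

**Remark 1.** If $p$ is even in each coordinate, so is $\varphi_p$. Then $\nabla u_p$ preserves $[0,1/2]^D$ and is the Euclidean optimal map on that cube. Our results therefore also apply to densities on a cube that are described by cosine series.

## 3 Mixed Smoothness of Optimal Transport Maps

We start with the conditions that Ding et al. (2020) impose on the density in their GAN theorem.

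**Theorem 1.** Let $b\equiv1$ and $\alpha>1/2$. If $p$ is a density with $p\ge1/L$ and $\|p\|_{\mathcal H^\alpha_{mix}}\le L$, then
$$\|\nabla^2\varphi_p\|_{\mathcal H^\alpha_{mix}}\le C(D,\alpha,L).$$

The order $\alpha$ cannot be improved, because $\mathcal H^\alpha_{mix}$ is an algebra and $p=\det(I+\nabla^2\varphi_p)$.

**Remark 2.** The direction of the map matters. Mixed smoothness is tied to the coordinate axes, and we make no such claim for $G_p$. In Section 5 we obtain $G_p$ by inverting $\nabla u_p$, which takes logarithmically many layers.

## 4 Dimension-Free Regularity

To let $D$ grow, we need a replacement for Fact 1.

**Definition 2.** The class $\mathcal P_D(L)$ consists of the smooth densities $p=e^f$ on $\mathbb T^D$ such that

1. $-\Omega\preceq\nabla^2f\preceq\Omega$ everywhere, for some constant diagonal matrix $\Omega$ with $\operatorname{tr}\Omega\le L$;
2. $|\nabla^3f|\le L$ everywhere.

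**Lemma 1.** Let $p$ be a smooth density with
$$p\ge 1/L,\qquad \sum_k(1+|k|_1)^3|\hat p(k)|\le L. \tag{2}$$
Then $p\in\mathcal P_D(L')$, where $L'$ depends only on $L$.

The first estimate allows both densities to be non-uniform.

**Theorem 2.** Let $p,q\in\mathcal P_D(L)$, and let $u=|x|^2/2+\varphi$ be as in Fact 1. For a constant $C$ depending only on $L$,
$$C^{-1}I\preceq\nabla^2u\preceq CI,\qquad |\nabla^2\varphi|+|\Delta\varphi|\le C,\qquad |\nabla^3u|\le C .$$
The first two bounds need only condition 1 of Definition 2.

**Remark 3.** A bound on the operator norm of $\nabla^2f$ would not suffice. Let $m(x)=D^{-1}\sum_i\cos2\pi x_i$ and $p\propto e^{6Dm^2}$, for which this norm is bounded. Since $\mu(m\ge1/2)\ge3^{-D}$, the event $|m|\le1/4$ has $p$-probability at most $(3e^{-9/8})^D\to0$. By symmetry, the $2\pi$-Lipschitz function $\sqrt D\,m$ has variance of order $D$ under $p$. The Poincaré inequality for $\mu$ then forces $\operatorname{Lip}(G_p)\gtrsim\sqrt D$.

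The next result controls all orders of interaction at once. For a positive function $p$, put $\mathcal M(p)=\Delta\varphi_{p/\int p}$.

**Theorem 3.** For $0<\gamma<1$ there are $\rho,C>0$, depending only on $L$ and $\gamma$, with the following property. Let $\mathcal U$ be the open $\rho$-neighbourhood of $\mathcal P_D(L)$ in the complex space $C^\gamma(\mathbb T^D)$. Then $\mathcal M$ extends to a holomorphic map $\mathcal U\to C^\gamma(\mathbb T^D)$ that is bounded by $C$.

Combining this with translation invariance gives our main result.

**Theorem 4.** Let $b_i\to\infty$, $s\ge3$ and $0\le s'<s$. If $p$ is a density on $\mathbb T^D$ with $p\ge1/L$ and $\|p\|_{\mathcal A^s_{mix}}\le L$, then
$$\|\nabla^2\varphi_p\|_{\mathcal A^{s'}_{mix}}\le C,$$
where $C$ depends on $b,s,s',L$ but not on $D$.

The weights may grow arbitrarily slowly, and $L$ may be arbitrarily large.

**Remark 4.** Several tools in the proofs are classical. Theorem 2 uses test functions in the style of Pogorelov (1978) and the computation of Calabi (1958), which Klartag and Kolesnikov (2017) also used for dimension-free bounds. Theorem 3 uses the curvature of the Hessian metric (Kolesnikov, 2014) and the semigroup approach to Schauder estimates (Cannarsa and Da Prato, 1996). Theorem 4 follows the pattern of the Wiener–Lévy theorem, and deriving sparsity from holomorphy is familiar from Cohen et al. (2011). The main new estimates are the coordinatewise bound $\partial_{ii}\varphi\le C\,\Omega_{ii}$ and the dimension-free gradient decay in Lemma C.3.

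## 5 Applications to High-Dimensional Problems

### 5.1 Smaller Generators

**Definition 3.** Given a real trigonometric polynomial $\phi$, a step $\eta>0$ and a depth $J$, the *residual generator* maps $y$ to $x_J$, where
$$x_0=y,\qquad x_{j+1}=x_j-\eta\big(x_j+\nabla\phi(x_j)-y\big).$$
All blocks share one hidden layer of sine units. The *size* is the number of nonzero weights of that layer. Skip connections are not counted.

**Theorem 5.** Let $X_1,\dots,X_n$, $n\ge2$, be i.i.d. from a density with $p\ge1/L$ and $\|p\|_{\mathcal H^\alpha_{mix}}\le L$. Consider either of the following cases:

- (a) $D\ge2$ is fixed, $b\equiv1$, $\alpha>1/2$ and $\nu=1/D$;
- (b) $D$ is arbitrary, $\sum_{i\ge1}b_i^{-\tau}<\infty$ for all $\tau>1$ (for example $b_i=i$), $\alpha>7/2$ and $\nu=0$.

For every $\varepsilon>0$, one can construct from the sample a residual generator $\hat G$ of size at most $Cn^{\frac1{2\alpha+1}+\varepsilon}$ and depth at most $C\log n$, such that
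$$\mathbb E\,W_2(\hat G\#\mu,p)\le\mathbb E\|\hat G-G_p\|_{L^2(\mu)}\le C\,n^{-\frac{\alpha+\nu}{2\alpha+1}+\varepsilon}.$$
The constant $C$ does not depend on $n$ or $p$. In case (b), it does not depend on $D$ either.

Up to $\varepsilon$, the exponent in (a) is the minimax Wasserstein exponent of Ding et al. (2020), and the exponent in (b) is its limit as $D\to\infty$. Note that $\hat G$ estimates the optimal map itself, in addition to reproducing the distribution.

### 5.2 Barron Densities

Condition (2) involves no weights. It bounds a spectral norm of the type introduced by Barron (1993), and it is invariant under permutations of the coordinates.

**Theorem 6.** Let $p$ be a density satisfying (2). For every $N\ge1$, there is a real trigonometric polynomial $\phi$ with at most $2N$ frequencies such that
$$\|\nabla\varphi_p-\nabla\phi\|_2+\|\nabla^2\varphi_p-\nabla^2\phi\|_2\le CN^{-c},$$
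where $C,c>0$ depend only on $L$.

Thus the optimal map is within $\varepsilon$ of the identity plus a one-hidden-layer sine network, whose width is polynomial in $1/\varepsilon$ and independent of $D$. For comparison, Chen et al. (2021) obtain width $D^{O(\log(1/\varepsilon))}$ for linear elliptic equations with variable Barron coefficients.

## 6 Conclusions

Optimal transport to the uniform distribution preserves mixed smoothness, and for weighted classes it does so uniformly in the dimension. The savings that mixed smoothness brings to density estimation therefore carry over to generators.

The results have limits. Except in Theorem 2, the reference distribution is uniform. The dependence of the constants on $L$ is poor and has not been tracked. Theorem 5 bounds the size and error of a generator, and says nothing about the cost of training it. Finally, the dimension-free theory needs three derivatives, and we do not know whether Theorem 4 holds for all $s>0$.

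# Appendix

## A Proof of Theorem 1

The idea is to zoom in until the equation is a small perturbation of a linear equation with constant coefficients. In this section only, constants depend on $D$, $\alpha$ and $L$.

Mollification preserves the hypotheses, so by Fact 1 and Fatou's lemma we may assume that $p$ is smooth. Let $\gamma=\frac12\min(\alpha-\frac12,1)$. Cauchy–Schwarz gives $\|p\|_{C^\gamma}\le C$, so Fact 1 applies to $U=\nabla^2u_p$.

Let $\mathcal H$ be the space of functions on $\mathbb R^D$ with norm $\|w^\alpha\hat v\|_{L^2}$. It is the Hilbert tensor power of $H^\alpha(\mathbb R)$. It is an algebra, by Cauchy–Schwarz and the inequality $w^{-2\alpha}*w^{-2\alpha}\le Cw^{-2\alpha}$. Write $\|v\|_{[R]}$ for the infimum of the $\mathcal H$ norms of functions that equal $v$ on $(-R,R)^D$.

**Lemma A.1.** For all $x_0$ and $0<r\le1$, we have $\|p(x_0+r\,\cdot)-p(x_0)\|_{[2]}\le Cr^\gamma$.

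*Proof.* Take $x_0=0$, and let $\chi\in C_c^\infty(\mathbb R)$ equal one on $[-2,2]$. Define $E_r:H^\alpha(\mathbb T)\to H^\alpha(\mathbb R)$ by $E_rv=\chi\,v(r\,\cdot)$. It suffices to show $\|E_r-E_0\|\le Cr^\gamma$, since the same bound then holds for the tensor powers.

The frequencies $|k|\le1/r$ contribute at most $C\sum_{|k|\le 1/r}r|k||\hat v(k)|\le Cr^\gamma\|v\|$. Now let $v$ have only frequencies $|k|>1/r$. Then $\|E_0v\|\le Cr^{\alpha-1/2}\|v\|$. Since $\sum_k|\hat\chi(\xi-rk)|\le C/r$, Cauchy–Schwarz gives
$$|\widehat{E_rv}(\xi)|^2\le\frac Cr\sum_k|\hat v(k)|^2|\hat\chi(\xi-rk)|.$$
Integrating against $(1+|\xi|)^{2\alpha}$ yields $\|E_rv\|^2\le Cr^{2\alpha-1}\|v\|^2$. ∎

For $x_0$ and $r\le1$, let $\psi$ be $r^{-2}u_p(x_0+r\,\cdot)$ minus its second-order Taylor polynomial at zero. Then $\nabla^2\psi=U(x_0+r\,\cdot)-U(x_0)$, and $|\psi|\le Cr^\gamma$ on $(-2,2)^D$. Put
$$N(r)=\sup_{x_0}\|\nabla^2\psi\|_{[1]},\qquad Y(r)=\sup_{x_0}\|\nabla^2\psi\|_{[2]}.$$
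Cover $[-2,2]^D$ by finitely many translates of $(-1,1)^D$. Moving $x_0$ to the corresponding centres changes $\nabla^2\psi$ by a translation and a constant of size $O(r^\gamma)$. A partition of unity gives the first inequality below, and dilation by two gives the second:
$$Y(r)\le C(N(r)+r^\gamma),\qquad N(2r)\le CY(r). \tag{A.1}$$

With $U_0=U(x_0)$, the Monge–Ampère equation reads
$$U_0^{-1}:\nabla^2\psi=\frac{p(x_0+r\,\cdot)}{p(x_0)}-1-\mathcal Q(\nabla^2\psi),$$
where $\mathcal Q$ is a polynomial with bounded coefficients and no terms of degree below two. If $Y(r)\le1$, the right side has $\|\cdot\|_{[2]}$ norm at most $C(r^\gamma+Y(r)^2)$.

Let $\chi$ now be a cutoff that is supported in $(-\frac32,\frac32)^D$ and equals one on $(-1,1)^D$. By Plancherel's identity, $\|\nabla^2(\chi\psi)\|_{\mathcal H}\le C\|U_0^{-1}:\nabla^2(\chi\psi)\|_{\mathcal H}$. Hence
$$\|\nabla^2\psi\|_{[1]}\le C\big(r^\gamma+Y(r)^2+\|\psi\|_{[3/2]}+\|\nabla\psi\|_{[3/2]}\big).$$
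Let $\kappa$ be an even mollifier of radius $\delta\le1/4$. The function $\psi*\kappa$ contributes at most $C_\delta r^\gamma$ to the last two terms. By Taylor's formula, $\psi-\psi*\kappa$ and its gradient are integrals of translates of entries of $\nabla^2\psi$, with total weight $O(\delta)$. They contribute at most $C\delta Y(r)$. With (A.1), we obtain
$$Y(r)\le C_\delta r^\gamma+C_1\big(Y(r)^2+\delta Y(r)\big)\quad\text{whenever }Y(r)\le1 .$$

Fix $\delta=1/(4\max(C_1,1))$. If $Y(r)\le\delta$, then $Y(r)\le2C_\delta r^\gamma$, and (A.1) gives $Y(2r)\le C_2r^\gamma$. Choose $r_0\le1/4$ with $C_2r_0^\gamma\le\delta$. Since $u_p$ is smooth, $Y(r)\to0$ as $r\to0$. Induction upwards along the scales $2^{-j}r_0$ gives $Y(r_0)\le\delta$. As $r_0$ depends only on $D,\alpha,L$, a partition of unity on $\mathbb T^D$ finishes the proof. ∎

## B Proofs of Lemma 1 and Theorem 2

In this section, constants depend only on $L$.

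*Proof of Lemma 1.* If $|v_i|\le c_i$ for all $i$, Cauchy–Schwarz gives $vv^\top\preceq(\sum_jc_j)\operatorname{diag}(c_i)$. Apply this to $v=k$ in $\nabla^2p=-4\pi^2\sum_k\hat p(k)kk^\top e_k$. Apply it also to $v=\nabla p$, with $c_i=2\pi\sum_k|k_i||\hat p(k)|$. Since $\nabla^2\log p=\nabla^2p/p-\nabla p\nabla p^\top/p^2$, condition 1 follows. Condition 2 follows from $|\nabla^jp|\le(2\pi)^jL$ for $j\le3$. ∎

### B.1 The Linearized Equation

Write $p=e^f$ and $q=e^g$. Adding their diagonal matrices and doubling $L$, we may use one matrix $\Omega=\operatorname{diag}(\omega_i)$ for both. The case $\Omega=0$ is trivial, so assume $\Omega\neq0$.

Subscripts on $u,\varphi,f,g$ and on test functions $v$ denote derivatives, and those of $g$ are evaluated at $\nabla u$. Let $U=\nabla^2u$ and $(u^{ab})=U^{-1}$. Repeated indices are summed, except for $i$ in Sections B.1 and B.2.

A periodic function $v$ of one variable with mean zero satisfies $v(x)=\int_0^1(v(x)-v(x\pm t))\,dt$. So either of $v'\le\delta$ and $v'\ge-\delta$ implies $|v|\le\delta/2$. Put $\delta_i=\max\varphi_{ii}$ and $m_i=\min(\delta_i,1)$. Since $\varphi_{ii}\ge-1$,
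$$|\varphi_i|\le m_i/2,\qquad |f_i|,|g_i|\le\omega_i/2 .$$
Both $f$ and $g$ vanish somewhere, so $|f|,|g|\le L/4$.

Define
$$\mathcal Lv=u^{ab}v_{ab}+g_av_a,\qquad\Gamma(v)=u^{ab}v_av_b,\qquad R_{jk}=u^{ac}u^{bd}u_{abj}u_{cdk}.$$
Differentiating $\log\det U+g(\nabla u)=f$ gives
$$\mathcal L\varphi_i=f_i-g_i,\qquad \mathcal LU=R+E,\qquad E=\nabla^2f-U(\nabla^2g)U. \tag{B.1}$$
Set $\Gamma_i=\Gamma(\varphi_i)=u_{ii}-2+u^{ii}$. Since $u^{ii}\ge1/u_{ii}$ and $e^y-2+e^{-y}\ge y^2$,
$$\mathcal L(\varphi_i^2)\ge2\Gamma_i-m_i\omega_i,\qquad\Gamma_i\ge(\log u_{ii})^2. \tag{B.2}$$

The gradient of $u_{ii}$ is the $i$th column of $\partial_iU$, and $R_{ii}=|U^{-1/2}(\partial_iU)U^{-1/2}|^2$. Therefore $\Gamma(u_{ii})\le u_{ii}R_{ii}$. Let $Z=\sum_ic_iu_{ii}$ with $c_i\ge0$ not all zero. Cauchy–Schwarz gives $\Gamma(Z)\le Z\sum_ic_iR_{ii}$, and so
$$\mathcal L\log Z\ge-\frac1Z\sum_ic_i\big(\omega_i+(U\Omega U)_{ii}\big). \tag{B.3}$$

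### B.2 Second Derivatives

**Step 1: a weighted trace.** Take $c_i=\omega_i$, so that $Z=\operatorname{tr}(\Omega U)$. Since $\operatorname{tr}((\Omega U)^2)\le Z^2$, (B.2) and (B.3) give
$$\mathcal L\Big(\log Z+\sum_i\omega_i\varphi_i^2\Big)\ge-\frac{L^2}Z-Z+2Z-4L-L^2 .$$
At a maximum point the left side is nonpositive, so $Z\le C$ there. As $\sum_i\omega_i\varphi_i^2\le L/4$, we get $Z\le Z_*$ everywhere, for a constant $Z_*\ge1$. In particular, $\Omega\preceq Z_*U^{-1}$.

**Step 2: one coordinate.** We show that $\delta_i\le C\omega_i$. By Step 1,
$$(U\Omega U)_{ii}\le2\omega_i+2\nabla\varphi_i^\top\Omega\nabla\varphi_i\le2\omega_i+2Z_*\Gamma_i .$$
Let $A\ge A_0:=2Z_*$, and consider a maximum point of $\log u_{ii}+A\varphi_i^2$. If $u_{ii}\ge1$ there, then (B.2) and (B.3) give
$$0\ge-3\omega_i-2Z_*\Gamma_i+2A\Gamma_i-Am_i\omega_i .$$
Hence $\log u_{ii}\le\sqrt{\omega_i(3/A+m_i)}$ at that point. This also holds if $u_{ii}<1$ there. It follows that
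$$\log(1+\delta_i)\le\sqrt{\omega_i(3/A+m_i)}+Am_i^2/4\qquad\text{for all }A\ge A_0 .$$
The choice $A=A_0$ gives $\delta_i\le C$. This proves the claim when $64\omega_i\ge1/A_0$.

If $0<\delta_i\le1/A_0$, the choice $A=1/\delta_i$ gives $\delta_i/2\le2\sqrt{\omega_i\delta_i}+\delta_i/4$, that is, $\delta_i\le64\omega_i$. Now suppose that $64\omega_i<1/A_0$, and consider the densities proportional to $e^{tf}$ and $e^{tg}$ for $0\le t\le1$. They satisfy the hypothesis with the same $\Omega$. The corresponding $\delta_i(t)$ is continuous by Fact 1, vanishes at $t=0$, and never lies in $(64\omega_i,1/A_0]$. Thus $\delta_i(1)\le64\omega_i$.

**Step 3: all eigenvalues.** Summing over $i$ gives $\Delta\varphi\le C$. Also $\log\det U\ge-L/2$. The eigenvalues $\lambda_j$ of $U$ therefore satisfy
$$0\le\sum_j(\lambda_j-1-\log\lambda_j)=\Delta\varphi-\log\det U\le C .$$
Every summand is nonnegative, so $C^{-1}\le\lambda_j\le C$. On this range each summand is at least $c(\lambda_j-1)^2$, so $|\nabla^2\varphi|\le C$. The same display gives $\Delta\varphi\ge-L/2$.

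### B.3 Third Derivatives

Let $\langle\cdot,\cdot\rangle$ denote contraction with $U^{-1}$ in every index. Put $\sigma=\langle\nabla^3u,\nabla^3u\rangle=\operatorname{tr}(U^{-1}R)$ and $F=\log\det U$. Calabi's inequality is
$$u^{ab}\sigma_{ab}\ge2\langle\nabla^3F,\nabla^3u\rangle-3\langle\nabla^2F,R\rangle. \tag{B.4}$$

We check that it contains no dimensional constant. By a linear change of variables, assume that $U=I$ at the point considered. There
$$\partial_lu^{ia}=-u_{ial},\qquad\partial_{ll}u^{ia}=R_{ia}-F_{ia}, \tag{B.5}$$
$$u_{ijkll}=u_{abi}u_{abjk}+u_{abj}u_{abik}+u_{abk}u_{abij}-2u_{iab}u_{jbc}u_{kca}+F_{ijk}.$$
Let $\Xi_{ijab}=u_{ijk}u_{abk}+u_{iak}u_{jbk}+u_{ibk}u_{jak}$. Each of its three terms has squared norm $|R|^2$. Any two of them have inner product $B=u_{ijk}u_{iab}u_{jbc}u_{kca}$, so $B\le|R|^2$. By the product rule, the left side of (B.4) minus the right side equals
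$$2|\nabla^4u|^2-2\langle\nabla^4u,\Xi\rangle+3|R|^2+2B=2\big|\nabla^4u-\tfrac12\Xi\big|^2+\tfrac32|R|^2-B\ge0 .$$

Return to the original coordinates and insert $F=f-g(\nabla u)$. Then $F_{ij}=E_{ij}-g_au_{aij}$ and $F_{ijk}=E'_{ijk}-g_au_{aijk}$, where
$$E'_{ijk}=f_{ijk}-g_{abc}u_{ai}u_{bj}u_{ck}-g_{ab}(u_{aij}u_{bk}+u_{aik}u_{bj}+u_{ajk}u_{bi}).$$
The terms containing $g_a$ on the right of (B.4) add up to $-g_a\sigma_a$. By Section B.2, $|E'|\le C(1+\sqrt\sigma)$, and both the operator norm and the trace of $E$ are bounded. As $R\succeq0$, (B.4) and (B.1) give
$$\mathcal L\sigma\ge-C(1+\sigma),\qquad\mathcal L\Delta\varphi=\operatorname{tr}R+\operatorname{tr}E\ge c\sigma-C .$$
For a large constant $K$, it follows that $\mathcal L(\sigma+K\Delta\varphi)\ge\sigma-C$. The maximum principle and the bound $|\Delta\varphi|\le C$ give $\sigma\le C$. Hence $|\nabla^3u|\le C$. ∎

## C Proof of Theorem 3

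We prove a dimension-free Schauder estimate for the linearized equation, and then apply the contraction principle. Constants depend only on $L$ and the Hölder exponents.

Fix $p=e^f\in\mathcal P_D(L)$ and $q=1$. Put $a=U^{-1}$, so that $\mathcal L=a:\nabla^2$. By Theorem 2,
$$C^{-1}I\preceq a\preceq CI,\qquad|a-I|+|\nabla a|\le C. \tag{C.1}$$
The cofactor matrix $pa$ is divergence free, so $P_t=e^{t\mathcal L}$ is reversible with respect to $p$. Let $Q_t=e^{t\Delta}$ be the heat semigroup, which is the special case $p=1$.

### C.1 Short Times

Let $\Gamma_2(v)=\frac12\mathcal L\Gamma(v)-\nabla v^\top a\nabla\mathcal Lv$. In coordinates where $U=I$ at the given point, (B.5) gives
$$\Gamma_2(v)=\sum_{j,l}\big(v_{jl}-\tfrac12u_{jla}v_a\big)^2+\tfrac14R_{ab}v_av_b-\tfrac12f_{ab}v_av_b .$$
Hence $\Gamma_2\ge-C\Gamma$. This curvature condition implies the gradient bound and the reverse Poincaré and logarithmic Sobolev inequalities (Bakry et al., 2014, Theorems 4.7.2 and 5.5.2). By (C.1), for $0<t\le1$ they read
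$$|\nabla P_tv|^2\le CP_t|\nabla v|^2,\qquad t|\nabla P_tv|^2\le CP_t|v|^2, \tag{C.2}$$
$$t|\nabla P_tv|^2\le CP_tv\,\big(P_t(v\log v)-P_tv\log P_tv\big)\qquad(v\ge0). \tag{C.3}$$
Summing over components shows that (C.2) holds for vector-valued $v$ with the same constants.

**Lemma C.1.** For $0<t\le1$, $0<\theta<1$ and smooth vector-valued $v$,
$$\|\nabla^2P_tv\|_\infty\le Ct^{-1/2}\|\nabla v\|_\infty,\qquad[\nabla^2P_tv]_\theta\le Ct^{-(1+\theta)/2}\|\nabla v\|_\infty .$$

*Proof.* The function $V_t=\nabla P_tv$ solves $(\partial_t-\mathcal L)V_t=B_t$, where $B_t$ has components $\partial_ka:\nabla^2P_tv$. By (C.1), $|B_t|\le C|\nabla V_t|$. Duhamel's formula $V_t=P_tV_0+\int_0^tP_{t-s}B_s\,ds$ and (C.2) give
$$\|\nabla V_t\|_\infty\le Ct^{-1/2}\|V_0\|_\infty+C\int_0^t(t-s)^{-1/2}\|\nabla V_s\|_\infty\,ds .$$
The singular Gronwall inequality yields the first bound.

Together with (C.2), the first bound gives $\|\nabla^2P_tv\|_\infty\le Ct^{-1}\|v\|_\infty$. By interpolation, $[\nabla P_tv]_\theta\le Ct^{-(1+\theta)/2}\|v\|_\infty$. Inserting this in Duhamel's formula, with $\|B_s\|_\infty\le Cs^{-1/2}\|V_0\|_\infty$, gives the second bound. ∎

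### C.2 Long Times

Convergence to equilibrium in the supremum norm takes time of order $\log D$, even for $Q_t$. We avoid this loss by comparing $P_t(x,\cdot)$ with the product measure $Q_t(x,\cdot)$ at every time.

Each factor of $Q_t(x,\cdot)$ satisfies a Poincaré inequality with a universal constant. For $t\le1$ this follows from the Gaussian inequality, and for $t\ge1$ the density of the factor is bounded above and below. By tensorization,
$$Q_t(v^2)-(Q_tv)^2\le CQ_t|\nabla v|^2\qquad\text{for all }t>0. \tag{C.4}$$
For $t\ge1$, the derivative $\partial_iQ_tv(x)$ is the covariance of $v$ with the score of the $i$th factor. These scores are independent and centred, with variance at most $Ce^{-ct}$. Bessel's inequality, (C.4) and Section C.1 give, for every 1-Lipschitz $v$ and all $t>0$,
$$|\nabla Q_tv|\le Ce^{-ct},\qquad|\nabla^2Q_tv|\le Ct^{-1/2}e^{-ct}.$$

Let $X$ be the diffusion with generator $\mathcal L$ started at $x$. Itô's formula gives
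$$v(X_s)-Q_sv(x)=\int_0^s\big((a-I):\nabla^2Q_{s-r}v\big)(X_r)\,dr+M_s .$$
The integral is at most $C\min(\sqrt s,1)$ in absolute value, and the martingale $M$ has quadratic variation at most $C$. The same holds with $Q$ in place of $P$. Let $(A,B)$ be either $(P,Q)$ or $(Q,P)$. Then, for every 1-Lipschitz $v$ and $s\ge0$,
$$|A_sv-B_sv|\le C\min(\sqrt s,1),\qquad B_s\big(|v-A_sv(x)|^4\big)(x)\le C. \tag{C.5}$$

**Lemma C.2.** Let $v:\mathbb T^D\to[0,1]$ be 1-Lipschitz, $s\ge1$ and $0<\delta\le1/2$. If $A_sv(x)\le\delta$, then $B_sv(x)\le C(\log(1/\delta))^{-1/4}$.

*Proof.* Let $m=\frac12\sqrt{\log(e/(2\delta))}$. We may assume that $m\ge1$ and $v\not\equiv0$. Put $\tau=1/m$, $G=A_\tau v$ and $\Theta=\sqrt{\log(e/G)}$. Since $v\log v\le0$, (C.3) shows that $\Theta$ is $C\tau^{-1/2}$-Lipschitz.

We have $A_{s-\tau}G(x)\le\delta$. By Markov's inequality, $G\le2\delta$ with probability at least $1/2$ under $A_{s-\tau}(x,\cdot)$. Thus $A_{s-\tau}\Theta(x)\ge m$. By (C.5), the event $\Theta<m/2$ has probability at most $C\tau^{-2}m^{-4}$ under $B_{s-\tau}(x,\cdot)$. Using (C.5) once more,
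$$B_sv(x)\le B_{s-\tau}G(x)+C\sqrt\tau\le e^{1-m^2/4}+Cm^{-2}+Cm^{-1/2}.\qquad∎$$

**Lemma C.3.** For all $t\ge0$, we have $\|\nabla P_th\|_\infty\le Ce^{-ct}\|\nabla h\|_\infty$.

*Proof.* First let $|h|\le1$ and $T\ge4$, and fix $x$. Below, $o(1)$ tends to zero as $T\to\infty$ at a rate depending only on $L$. We have
$$2\int_0^TP_s\Gamma(P_{T-s}h)(x)\,ds=P_T(h^2)(x)-(P_Th)^2(x)\le1 .$$
So there is an $s\in[1,T-1]$ such that $z=P_{T-s}h$ satisfies $P_s|\nabla z|^2(x)\le C/T$.

Let $\bar z=Q_sz(x)$. By Section C.1, $z$, $\nabla z$ and $\nabla^2z$ are bounded by $C$. Hence $|\nabla z|^2$ and $(z-\bar z)^2$ are bounded and Lipschitz, with constants at most $C$. Applying Lemma C.2, then (C.4), then Lemma C.2 again, we get
$$Q_s|\nabla z|^2(x)=o(1),\qquad Q_s(z-\bar z)^2(x)=o(1),\qquad P_s(z-\bar z)^2(x)=o(1).$$
By (C.2) and Jensen's inequality, $|\nabla P_Th|^2(x)\le CP_s(z-\bar z)^2(x)$. We have shown that $\|\nabla P_Th\|_\infty\le o(1)\|h\|_\infty$ for all continuous $h$.

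Now let $h$ be 1-Lipschitz. Fix $x$, and subtract a constant so that $Q_Th(x)=0$. Let $h_K$ be $h$ truncated to $[-K,K]$. By (C.2) and (C.5),
$$|\nabla P_T(h-h_K)|^2(x)\le CP_T(h-h_K)^2(x)\le CK^{-2}P_T(h^4)(x)\le CK^{-2}.$$
Thus $|\nabla P_Th|(x)\le o(1)K+C/K$. Choosing first $K$ and then $T$ makes this at most $1/2$. Iteration and (C.2) prove the lemma. ∎

### C.3 The Schauder Estimate

**Lemma C.4.** There is a linear map $h\mapsto(\psi,\kappa)$ from $C^\gamma$ to $C^{2,\gamma}\times\mathbb C$, real on real data, such that $\mathcal L\psi+\kappa=h$ and
$$|\kappa|+\|\nabla^2\psi\|_{C^\gamma}+\|\Delta\psi\|_{C^\gamma}\le C\|h\|_{C^\gamma}.$$

*Proof.* We may take $h$ real with $\|h\|_{C^\gamma}=1$. Let $\kappa=\int hp$ and $\psi=-\int_0^\infty(P_th-\kappa)\,dt$.

For $t\le1$, the function $\inf_y\{h(y)+t^{(\gamma-1)/2}|x-y|\}$ is $t^{(\gamma-1)/2}$-Lipschitz and lies within $t^{\gamma/2}$ of $h$. So (C.2) gives $\|\nabla P_th\|_\infty\le Ct^{(\gamma-1)/2}$. With $\theta=(1+\gamma)/2$, Lemma C.1 yields
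$$\|\nabla^2P_th\|_\infty\le Ct^{\gamma/2-1},\qquad[\nabla^2P_th]_\theta\le Ct^{(\gamma-\theta)/2-1}.$$
For $t\ge1$, both quantities are at most $Ce^{-ct}$, by Lemmas C.1 and C.3.

Integrating in $t$ gives $\|\nabla^2\psi\|_\infty\le C$. For $|x-y|\le1$, use the first bound when $t\le|x-y|^2$ and the second otherwise. This gives $|\nabla^2\psi(x)-\nabla^2\psi(y)|\le C|x-y|^\gamma$. Finally, $\Delta\psi=h-\kappa-(a-I):\nabla^2\psi$, and $\|a-I\|_{C^\gamma}\le C$ by (C.1). ∎

### C.4 The Nonlinear Equation

For a matrix with $|M|<1$, we have $\det(I+M)=\exp(\operatorname{tr}M+\mathcal R(M))$, where
$$\mathcal R(M)=\sum_{j\ge2}\frac{(-1)^{j-1}}j\operatorname{tr}M^j .$$
Since $|\operatorname{tr}(MM')|\le|M||M'|$, matrix functions with $C^\gamma$ norms at most $\delta\le1/2$ satisfy
$$\|\mathcal R(M)-\mathcal R(M')\|_{C^\gamma}\le2\delta\|M-M'\|_{C^\gamma}.$$
Moreover, $\|a\nabla^2\psi\|_{C^\gamma}\le C\|\nabla^2\psi\|_{C^\gamma}$ by (C.1), and $\|1/p\|_{C^\gamma}\le C$ by Section B.1.

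Let $\|\tilde p-p\|_{C^\gamma}<\rho$, and consider the equation
$$\mathcal L\psi+\kappa=\log(\tilde p/p)-\mathcal R(a\nabla^2\psi).$$
For a small $\rho=\rho(L,\gamma)$, Lemma C.4 turns this into a contraction on a ball $\|\nabla^2\psi\|_{C^\gamma}\le C\rho$. The iterates starting from zero are holomorphic in $\tilde p$ and converge uniformly. So the solution is holomorphic in $\tilde p$, and $\|\Delta\psi\|_{C^\gamma}\le C$.

If $\tilde p$ is real, then $\psi$ is real, $u_p+\psi$ is uniformly convex, and $\det\nabla^2(u_p+\psi)=e^{-\kappa}\tilde p$. By uniqueness, $\Delta\varphi_p+\Delta\psi=\mathcal M(\tilde p)$. Also $\|\Delta\varphi_p\|_{C^\gamma}\le C$, by Theorem 2 and the identity $\partial_i\Delta\varphi_p=f_i-(a-I):\partial_iU$.

This extends $\mathcal M$ to the ball around each $p\in\mathcal P_D(L)$. A nonempty intersection of two such balls is convex and contains the real parts of its points. The two extensions agree at its real points, and hence on all of it. ∎

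## D Proof of Theorem 4

Let $\gamma=\frac12\min(s-s',1)$. Take $L'$ from Lemma 1 applied with $2L$, and take $\rho$ from Theorem 3 applied with $L'$ and $\gamma$.

Write $\tau_xp=p(\cdot+x)$ and $\Psi(\tilde p)=\mathcal M(\tilde p)(0)$. Translation invariance gives
$$\Delta\varphi_p(x)=\Psi(\tau_xp).$$
Thus $\Delta\varphi_p$ is a single bounded holomorphic functional, evaluated along the translates of $p$.

Split $p=p_0+v$, where $p_0$ contains the frequencies with $w(k)\le M$. Then
$$\sum_k|\hat v(k)|\,w(k)^{s'+\gamma}\le LM^{-\gamma}. \tag{D.1}$$
Choose $M\ge1$ such that $LM^{-\gamma}\le\min\{1/(2L),\,\rho/(32e)\}$. Then $p_0$ and its translates belong to $\mathcal P_D(L')$. This choice is possible because $\rho$ does not depend on $M$.

The polynomial $p_0$ depends only on the coordinates in $\mathcal I=\{i\le D:b_i<M\}$. Since $b_i\to\infty$, the size of $\mathcal I$ is bounded independently of $D$. For $z\in\mathbb C^{\mathcal I}$ with all $|\operatorname{Im}z_i|\le\beta$, (1) gives
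$$\|\tau_zp_0-\tau_{\operatorname{Re}z}p_0\|_{C^\gamma}\le8L(e^{2\pi M\beta}-1).$$
Fix $\beta>0$ so that this is less than $\rho/2$. Then $\Psi$ is bounded and holomorphic on the ball of radius $\rho/2$ around $\tau_zp_0$. Expand
$$\Psi(\tau_zp_0+h)=\sum_{j\ge0}\Psi_j(z)[h,\dots,h].$$
By Cauchy's estimate and polarization, the symmetric $j$-linear form $\Psi_j(z)$ has norm at most $C(2e/\rho)^j$.

Take $h=\tau_xv=\sum_k\hat v(k)e_k(x)\,e_k$, whose norm is below $\rho/2$ by (1) and (D.1). We obtain
$$\Delta\varphi_p(x)=\sum_{j\ge0}\ \sum_{k^1,\dots,k^j}\ \Psi_j(x_{\mathcal I})[e_{k^1},\dots,e_{k^j}]\ \prod_{l=1}^j\hat v(k^l)e_{k^l}(x). \tag{D.2}$$

The function $z\mapsto\Psi_j(z)[e_{k^1},\dots,e_{k^j}]$ is periodic and holomorphic on the strip. By (1), it is bounded there by $C(16e/\rho)^j\prod_lw(k^l)^\gamma$. Its Fourier coefficient at $m\in\mathbb Z^{\mathcal I}$ is at most this bound times $e^{-2\pi\beta|m|_1}$. Its $\mathcal A^{s'}_{mix}$ norm is therefore at most the same bound times
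$$K=\Big(\sum_{m\in\mathbb Z}(1+M|m|)^{s'}e^{-2\pi\beta|m|}\Big)^{|\mathcal I|}.$$
The factor $K$ is bounded independently of $D$ and does not depend on $j$. By submultiplicativity and (D.1),
$$\|\Delta\varphi_p\|_{\mathcal A^{s'}_{mix}}\le CK\sum_{j\ge0}\Big(\frac{16e}\rho LM^{-\gamma}\Big)^j\le2CK.\qquad∎$$

## E Proof of Theorem 5

Let $\mathcal C$ be the class of densities in the theorem. In both cases, for every $\tau>1$,
$$\sum_kw(k)^{-\tau}\le\exp\Big(2\zeta(\tau)\sum_{i\le D}b_i^{-\tau}\Big)\le C,\qquad w(k)^\nu\le2|k|\quad(k\ne0). \tag{E.1}$$
In case (b), Cauchy–Schwarz shows that $\mathcal C$ is bounded in $\mathcal A^s_{mix}$ for every $s<\alpha-\frac12$. Theorem 4 then bounds $\Delta\varphi_p$ in $\mathcal A^{s'}_{mix}$ for every $s'<\alpha-\frac12$.

In both cases, $p\le C$ and $C^{-1}I\preceq\nabla^2u_p\preceq CI$ on $\mathcal C$. The Hessian bounds come from Fact 1 in case (a), and from Theorem 2 and mollification in case (b).

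For bounded $n$ the identity map suffices, so let $n$ be large. Put $M=n^{1/(2\alpha+1)}$. We take $\tau$ close to $1$, and in case (b) we take $s'\ge3$ close to $\alpha-\frac12$.

### E.1 Statistical Error

Let $\|v\|_{-1}^2=\sum_{k\ne0}|\hat v(k)|^2/|k|^2$. Let $\tilde p$ be the hyperbolic cross estimator, which keeps the empirical Fourier coefficients with $w(k)\le M$. Let $\bar p$ be its projection in $\|\cdot\|_{-1}$ onto the compact convex set $\mathcal C$. By (E.1),
$$\mathbb E\|\bar p-p\|_{-1}^2\le\mathbb E\|\tilde p-p\|_{-1}^2\le C\big(M^{\tau-2\nu}/n+M^{-2\alpha-2\nu}\big).$$

Let $U_t=t\nabla^2u_{\bar p}+(1-t)\nabla^2u_p$. Cofactor matrices of Hessians are divergence free, so in the weak sense
$$\bar p-p=\operatorname{div}\Big(\int_0^1(\det U_t)U_t^{-1}\,dt\ \nabla(\varphi_{\bar p}-\varphi_p)\Big).$$
By concavity of $\log\det$, we have $\det U_t\ge1/L$. The coefficient matrix is therefore at least $cI$. Testing against $\varphi_{\bar p}-\varphi_p$ gives
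$$\|\nabla\varphi_{\bar p}-\nabla\varphi_p\|_2\le C\|\bar p-p\|_{-1}.$$

### E.2 Generator Error

Let $h=\Delta\varphi_{\bar p}$, and let $\phi$ be the Fourier projection of $\varphi_{\bar p}$ onto a set $\Lambda$ chosen as follows.

In case (a), take $\Lambda=\{w\le M\}$. Theorem 1 and (E.1) give $\|\nabla\varphi_{\bar p}-\nabla\phi\|_2\le CM^{-\alpha-\nu}$.

In case (b), add to this set the $\lceil M\rceil$ pairs $\pm k$ with the largest $|\hat h(k)|$ in the range $M<w(k)\le M^2$, or the whole range if it is smaller. The coefficients in this range have total magnitude at most $CM^{-s'}$, so each omitted one is at most $CM^{-s'-1}$. Hence
$$\|\nabla\varphi_{\bar p}-\nabla\phi\|_2\le C(M^{-s'-1/2}+M^{-2s'})\le CM^{-s'-1/2}.$$

In both cases $|\Lambda|\le CM^\tau$, and each $k\in\Lambda$ has at most $2\log_2M$ nonzero entries. This gives the bound on the size.

Furthermore, $\sum_{w(k)>M}|\hat h(k)|\to0$ uniformly as $M\to\infty$. So for large $n$, the map $S=\mathrm{id}+\nabla\phi$ has a symmetric Jacobian between $cI$ and $C'I$. Strong monotonicity gives
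$$|S^{-1}(y)-G_p(y)|\le C|y-S(G_p(y))|=C|\nabla\varphi_p-\nabla\phi|(G_p(y)).$$
Since $G_p$ pushes $\mu$ to $p\le C$, we get $\|S^{-1}-G_p\|_{L^2(\mu)}\le C\|\nabla\varphi_p-\nabla\phi\|_2$.

With $\eta=1/C'$, the iteration in Definition 3 is a contraction with ratio $1-c/C'$ and fixed point $S^{-1}(y)$. Its initial error is at most $C|\nabla\phi(y)|\le C\sum_k|\hat h(k)|\le C$. After $C\log n$ blocks, the error is at most $1/n$.

Adding the three errors proves the bound on $\hat G-G_p$. The Wasserstein bound follows by feeding the same uniform input to both maps. ∎

## F Proof of Theorem 6

We continue the solution analytically from the uniform density, in the manner of Barvinok (2016). Take $\gamma=1/2$. Constants depend only on $L$.

The densities $p_t=1+t(p-1)$, $0\le t\le1$, satisfy (2). They are $C^\gamma$ limits of their mollifications, which lie in $\mathcal P_D(L')$ by Lemma 1. Also $\|p-1\|_{C^\gamma}\le8L$ by (1). By Theorem 3, $H(t)=\mathcal M(p_t)$ is holomorphic and satisfies $\|H(t)\|_\infty\le C$ on the convex set
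$$\mathcal O=\{t\in\mathbb C:\operatorname{dist}(t,[0,1])<\rho/(8L)\}.$$

Apply the expansion (D.2) with $p_0=1$ and $v=t(p-1)$. The forms $\Psi_j$ now do not depend on $x$. So the $j$th Taylor coefficient of $H$ at zero has $\mathcal A^0_{mix}$ norm at most $C^{j+1}$. Thus $H$ is also bounded and holomorphic with values in $\mathcal A^0_{mix}$ on a disc $|t|<c$.

Let $\chi$ map the unit disc conformally onto $\mathcal O$ with $\chi(0)=0$, and let $z_1=\chi^{-1}(1)$. Both depend only on $L$. Write $H(\chi(z))=\sum_jh_jz^j$. Cauchy's estimate on the unit disc gives $\|h_j\|_\infty\le C$. On a small disc, it gives $\|h_j\|_{\mathcal A^0_{mix}}\le C^{j+1}$. Therefore $h=\sum_{j\le J}h_jz_1^j$ satisfies
$$\|\Delta\varphi_p-h\|_\infty\le C|z_1|^J,\qquad\|h\|_{\mathcal A^0_{mix}}\le C_1^{J+1},$$
for a constant $C_1\ge2$.

Keeping the $N$ largest Fourier coefficients of $h$ leaves an $L^2$ error of at most $C_1^{J+1}N^{-1/2}$. Let $\phi$ be the projection of $\varphi_p$ onto these frequencies and their negatives. Then
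$$2\pi\|\nabla\varphi_p-\nabla\phi\|_2\le\|\nabla^2\varphi_p-\nabla^2\phi\|_2=\|\Delta\varphi_p-\Delta\phi\|_2\le C|z_1|^J+C_1^{J+1}N^{-1/2}.$$
The choice $J=\lfloor\log N/(4\log C_1)\rfloor$ completes the proof. ∎
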